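\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\calC}{\mathcal C}
\newcommand{\calS}{\mathcal S}
\newcommand{\calX}{\mathcal X}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{\bf On Arbitrary Penalties in Stochastic Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider stochastic multi-armed bandits in which the learner pays a known penalty that depends on how often each of the $K$ arms was pulled in $T$ rounds. The existing theory is built on convex penalties. We allow any penalty, with no convexity, continuity or separability, and determine its minimax regret up to logarithms and a polynomial in $K$. The answer is the value of a deterministic optimization problem. It is attained by an index algorithm that samples the arm along which the optimal value is most curved. We then classify all piecewise linear penalties. Each has a geometric depth $d\in\{0,1,\ldots,K-1,\infty\}$, every such depth occurs, and the minimax regret is $T^{1/(2-2^{-d})}$ up to a factor $O(\sqrt{\log T})$. The possible rates are thus $T,\ T^{2/3},\ T^{4/7},\ T^{8/15},\ldots$ and $\sqrt T$. Penalties that are charged arm by arm produce only $T$, $T^{2/3}$ and $\sqrt T$.
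\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit (MAB) problem \citep{robbins,lai,auer}, a learner pulls one of $K$ arms in each of $T$ rounds and observes a reward whose mean $\mu_k$ is unknown. If arm $k$ is pulled $N_k(T)$ times, the classical goal is to maximize the expectation of $\sum_k\mu_kN_k(T)$. A good policy then gives almost all of its pulls to one arm.

In many applications the division of the pulls matters in itself. Fairness, for example, has been modeled by a minimum share for each arm \citep{li,patil}. \citet{fang} replaced such constraints by the penalty $\sum_kA_k(\tau_kT-N_k(T))_+$, so that the user can trade reward against fairness. They defined the penalized regret, and gave a hard-threshold UCB algorithm with gap-dependent regret $O(\log T)$ and gap-independent regret $O(\sqrt{KT\log T})$. General convex objectives were studied by \citet{agrawal} and \citet{berthet}, with worst-case regret again of order $\sqrt T$ up to logarithms.

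Penalties in contracts and regulations are often not convex. A fine may be the same whether a quota is missed narrowly or widely. Using a supplier at all may carry a set-up cost. A platform may have to treat its providers equally within a few exposure tiers. Results beyond convexity exist for particular models. For instance, \citet{benporat} obtain the rate $T^{2/3}$ in a contextual model where under-exposed arms leave. We know of no result that tells the designer of a general penalty how much regret it will cause. The obstacle is that pulls cannot be undone, while the average of two good allocations may be bad. The regret is then no longer controlled by a sum of per-round losses.

In this paper, we answer the question for every penalty. We introduce a \emph{cautious prophet}, who knows the means but must choose an allocation that is also good for nearby means which its own samples could not rule out. A single algorithm comes within a factor $39$ of such a prophet on every instance (Theorem \ref{thm:upper}). No policy can do much better than a slightly less cautious prophet (Theorem \ref{thm:lower}). The two prophets are comparable in the worst case, which determines the minimax regret (Theorem \ref{thm:minimax}). For piecewise linear penalties we compute the answer and list all the rates that occur (Theorems \ref{thm:class} and \ref{thm:depth}).

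The last result is a classification in the spirit of those for finite partial monitoring \citep{bartok} and feedback graphs \citep{alon}, where nothing lies between $\sqrt T$ and $T^{2/3}$. Here infinitely many rates do, as $K$ varies. The exponents themselves are known from bandits with a limited number of batches \citep{perchet,gao} or switches \citep{simchi}, and \citet{lattimore} found $4/7$ in partial monitoring with Rustichini's regret. Our learner is fully sequential, and the order of its pulls is free.

\vspace{0.1in}
\noindent\textbf{Notations}. We write $[K]=\{1,\ldots,K\}$, $e_k$ for the coordinate vectors, $\one$ for the all-ones vector and $\|\cdot\|$ for the maximum norm. Inequalities between vectors are coordinatewise. The probability simplex in $\R^K$ is $\calS$. We put $\supp(p)=\{k:p_k>0\}$, and $\supp(M)=\bigcup_{p\in M}\supp(p)$ for $M\subseteq\calS$. The symbols $c,C$ denote positive constants that may change from line to line.

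\section{The Penalized Regret and the Cautious Prophet}

Let $T\ge K\ge2$. All rewards are independent, and those of arm $k$ are identically distributed with mean $\mu_k\in\R$. Our upper bounds hold for all $1$-sub-Gaussian rewards, which include rewards in $[0,1]$. Our lower bounds use Gaussian rewards of variance one.

An \emph{allocation} is an element of $\calX=\{x\in\mathbb Z_{\ge0}^K:\sum_kx_k=T\}$. A \emph{penalty} is any function $\Phi:\calX\to\R$. The learner knows $T$ and $\Phi$, and we write $D=\max\Phi-\min\Phi$. The value earned by a prophet who knows $\mu$, and the regret of an allocation $x$, are
\[
V(\mu)=\max_{x\in\calX}\{\mu\cdot x-\Phi(x)\},\qquad r(\mu,x)=V(\mu)-\mu\cdot x+\Phi(x)\ge0 .
\]
Let $N(t)$ be the vector of pull counts after $t$ rounds. The \emph{penalized regret} of a policy $\pi$ is
\[
R_\pi(\mu)=\mathbb E\,r(\mu,N(T)).
\]
For the penalty of \citet{fang} this is their definition, except that our prophet plays integer counts.

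Already the first pull has unbounded regret as $\mu$ ranges over $\R^K$. We therefore define the minimax regret with a normalization,
\[
R^*(\Phi)=\inf_\pi\sup_{\mu\in\R^K}\frac{R_\pi(\mu)}{w(\mu)},\qquad w(\mu)=1+\max_k\mu_k-\min_k\mu_k .
\]
For means in $[0,1]$ we have $1\le w(\mu)\le2$.

Pulling arm $k$ a total of $x_k$ times reveals $\mu_k$ only up to about $1/\sqrt{x_k}$. The cautious prophet with radius $\lambda\ge1$ must guard against errors of this order. Its regret is
\begin{equation}\label{e:C}
\calC_\lambda(\mu)=\min_{x\in\calX,\ x\ge\one}\ \max_{k\in[K],\ \sigma=\pm1}\ r\Bigl(\mu+\frac{\sigma\lambda}{\sqrt{x_k}}\,e_k,\ x\Bigr).
\end{equation}
This quantity involves neither randomness nor sequential decisions.

To work with \eqref{e:C}, define the \emph{curvature} along arm $k$ by
\[
\kappa_k(\mu,\epsilon)=V(\mu+\epsilon e_k)+V(\mu-\epsilon e_k)-2V(\mu),\qquad\epsilon\ge0 .
\]
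Whatever $\Phi$ is, $V$ is convex. Hence $\kappa_k(\mu,\cdot)$ is continuous and nondecreasing. It vanishes at $0$ and eventually has slope $T$. For every allocation $x$,
\begin{equation}\label{e:identity}
r(\mu+\epsilon e_k,x)+r(\mu-\epsilon e_k,x)=2r(\mu,x)+\kappa_k(\mu,\epsilon).
\end{equation}
Two facts follow. First, a minimizer $x$ in \eqref{e:C} satisfies
\begin{equation}\label{e:fact1}
r(\mu,x)\le\calC_\lambda(\mu),\qquad\kappa_k(\mu,\lambda/\sqrt{x_k})\le2\,\calC_\lambda(\mu)\quad\text{for all }k.
\end{equation}
Second, every allocation $x\ge\one$ satisfies
\begin{equation}\label{e:fact2}
\calC_\lambda(\mu)\le2r(\mu,x)+\max_k\kappa_k(\mu,\lambda/\sqrt{x_k}).
\end{equation}

\section{A Curvature Index Algorithm}

Let $\hat\mu(t)$ be the vector of empirical means after $t$ rounds, and put $\beta=\sqrt{8\log(T+D)}$. The index of arm $k$ is
\begin{equation}\label{e:index}
I_k(t)=\kappa_k\Bigl(\hat\mu(t),\ \frac{4K\beta}{\sqrt{N_k(t)}}\Bigr).
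\end{equation}
It measures how much is at stake in the remaining uncertainty about $\mu_k$. We also need the regret to which a vector of counts $n$ has already committed the learner,
\[
G(\nu,n)=\min\{r(\nu,x):x\in\calX,\ x\ge n\},\qquad\min\emptyset=+\infty .
\]
The algorithm follows the largest index until the estimated commitment would exceed twice the stake. It then completes the allocation as well as it can.

\begin{algorithm}[ht]
\caption{Curvature Index Algorithm.}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input.} Number of arms $K$, horizon $T$, penalty $\Phi$.
\STATE {\bfseries Initialization.} Pull each arm once.
\FOR{$t=K,\ldots,T$}
\STATE Let $k_t$ maximize $I_k(t)$, and put $I(t)=I_{k_t}(t)$.
\STATE Let $s\in\{K,\ldots,t\}$ minimize $I(s)$. Put $\bar I(t)=I(s)$ and $\bar\mu(t)=\hat\mu(s)$.
\IF{$G(\bar\mu(t),N(t)+e_{k_t})\le2\bar I(t)$}
\STATE Pull arm $k_t$.
\ELSE
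\STATE Choose $x\in\calX$ with $x\ge N(t)$ that minimizes $r(\bar\mu(t),x)$.
\STATE Pull each arm $k$ another $x_k-N_k(t)$ times, and stop.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The test always fails at $t=T$, so exactly $T$ pulls are made. Each round needs $2K+1$ evaluations of $V$ and one of $G$. These are offline problems of the kind the prophet has to solve.

The hard-threshold UCB of \citet{fang} and the Frank--Wolfe method of \citet{berthet} pull the arm with the best optimistic marginal gain, so they use only the local slope of the penalty. The index \eqref{e:index} is closer to the knowledge gradient of \citet{frazier}, which scores an arm by the expected rise in the optimal value after one more sample. We evaluate a similar quantity at the scale of the whole confidence interval.

\section{Theoretical Analysis of the Curvature Index Algorithm}

Throughout this section, $\hat\pi$ denotes Algorithm \ref{alg} and $\lambda_0=8K\beta$.

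\subsection{Regret Analysis: Upper Bound}

\begin{theorem}[Instance-wise upper bound]\label{thm:upper}
For every penalty $\Phi$ and every $\mu\in\R^K$,
\[
R_{\hat\pi}(\mu)\le39\,\calC_{\lambda_0}(\mu)+w(\mu).
\]
\end{theorem}

\noindent\textbf{Technical Challenges}. Since $\Phi$ is arbitrary, one pull too many can be very costly. As long as the stakes are high, the algorithm must stay below the cautious prophet's allocation in every coordinate, although it does not know that allocation. So it needs an arm that requires more samples under \emph{every} plausible mean vector. The next lemma shows that the arm of largest index is such an arm.

\begin{lemma}\label{lem:box}
Let $\epsilon_j>0$ and $|\mu_j-\nu_j|\le\epsilon_j$ for all $j$. Let $I=\max_j\kappa_j(\nu,4K\epsilon_j)$, attained at $j=k$.
\begin{itemize}
\item[a.] We have $\kappa_k(\mu,8K\epsilon_k)\ge I$.
\item[b.] For all $x\in\calX$, we have $r(\mu,x)\le2r(\nu,x)+I/2$ and $r(\nu,x)\le2r(\mu,x)+I/2$.
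\end{itemize}
\end{lemma}

\subsection{Regret Analysis: Lower Bound and Minimax Regret}

\begin{theorem}[Local lower bound]\label{thm:lower}
Fix a penalty $\Phi$, a policy $\pi$ and $\mu\in\R^K$.
\begin{itemize}
\item[a.] If $\mathbb P_\mu(N_k(T)=0)<1/(2K)$ for all $k$, then $R_\pi(\nu)\ge\calC_1(\mu)/(45K^2)$ for some $\nu=\mu+te_k$ with $k\in[K]$ and $|t|\le1$.
\item[b.] If $\mathbb P_\mu(N_k(T)=0)\ge1/(2K)$, then $R_\pi(\nu)\ge Tw(\nu)/(6K)$ for $\nu=\mu+2(w(\mu)+D/T)e_k$.
\end{itemize}
\end{theorem}

The two theorems use different radii. At a given $\mu$ this can matter a great deal, because $\Phi$ may jump between the two sample sizes. In the worst case it matters little. Put
\[
\rho_\lambda=\sup_{\mu\in\R^K}\calC_\lambda(\mu)/w(\mu).
\]

\begin{lemma}\label{lem:radius}
For every penalty and every $\lambda\ge1$, we have $\rho_1\ge1$ and $\rho_\lambda\le C(K^2\lambda)^6\rho_1$, where $C$ is universal.
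\end{lemma}

\begin{theorem}[Minimax regret of every penalty]\label{thm:minimax}
There is a universal constant $C$ such that, for all $T\ge K\ge2$ and all $\Phi:\calX\to\R$,
\[
\frac{\min\{T,\rho_1\}}{90K^2}\ \le\ R^*(\Phi)\ \le\ CK^{18}\log^3(T+D)\,\min\{T,\rho_1\}.
\]
Algorithm \ref{alg} attains the upper bound when $\rho_1\le T$. Otherwise a fixed allocation does.
\end{theorem}

Thus, up to these factors, learning the means through irreversible pulls is no harder than being told them and having to check them.

\subsection{Regret Analysis: Piecewise Linear Penalties}

We now fix $K$ and a penalty on proportions, and let $T$ grow. A function $\phi:\calS\to\R$ is \emph{piecewise linear} if
\[
\phi(p)=\min\{\phi_i(p):p\in P_i\}
\]
for finitely many affine functions $\phi_i$ and polytopes $P_i$ with union $\calS$. Jumps are allowed, and at a jump the lower value applies. The same definition is used for functions on $[0,1]$. We call $x\in\calX$ a \emph{rounding} of $p\in\calS$ if $\|x-Tp\|<1$, and we charge
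\[
\Phi(x)=T\inf\{\phi(p):x\text{ is a rounding of }p\}.
\]
This convention only removes divisibility effects. A continuous $\phi$ is Lipschitz, so in that case charging $T\phi(x/T)$ instead changes every regret by $O(1)$.

\vspace{0.1in}
\noindent\textbf{Depth}. Vectors $h_1,\ldots,h_m\in\R^K$ define a \emph{chain} $M_0\supseteq M_1\supseteq\cdots\supseteq M_m$ of length $m$ by
\[
M_0=\calS,\qquad M_1=\arg\max_{p\in\calS}\{h_1\cdot p-\phi(p)\},\qquad M_j=\arg\max_{p\in M_{j-1}}h_j\cdot p\quad(j\ge2).
\]
One should think of $M_j$ as the proportions that are still tied at the $j$-th level of accuracy. The chain is \emph{covered} if there are points $p^j\in M_j$, $0\le j\le m$, and a constant $L\ge0$ such that
\begin{equation}\label{e:cover}
\supp(p^j)=\supp(M_j)\ \text{ for } j<m,\qquad
\phi\Bigl(\sum_{j=0}^m\theta_jp^j\Bigr)\le\sum_{j=0}^m\theta_j\phi(p^j)+L\theta_0
\end{equation}
for all weights $\theta_j\ge0$ that sum to one. In words, $p^j$ samples every arm that is still in play at level $j$, and these plans can be mixed without extra penalty, apart from a linear charge for $p^0$. With $\theta_0=0$, the inequality says exactly that
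\begin{equation}\label{e:hull}
\conv\{p^1,\ldots,p^m\}\subseteq M_1 .
\end{equation}
If $\phi$ is continuous, the case $\theta_0>0$ follows from \eqref{e:hull} by the Lipschitz property.

The \emph{depth} $d(\phi)\in\{0,1,\ldots,\infty\}$ is the supremum of the $m$ for which all chains of length at most $m$ are covered. Put
\[
\alpha_d=\frac1{2-2^{-d}},\qquad\text{so that}\quad\alpha_0=1,\ \ \alpha_1=\tfrac23,\ \ \alpha_2=\tfrac47,\ \ \alpha_3=\tfrac8{15},\ \ldots,\ \alpha_\infty=\tfrac12 .
\]

\begin{theorem}[Classification]\label{thm:class}
Let $\phi$ be piecewise linear with depth $d$. There is a constant $C$, depending only on $\phi$, such that the following hold for all $T\ge C$.
\begin{itemize}
\item[a.] For every $\mu$, we have $R_{\hat\pi}(\mu)\le C\,w(\mu)\,T^{\alpha_d}(\log T)^{1-\alpha_d}$.
\item[b.] For every policy $\pi$, there is $\mu$ with $\|\mu\|\le C$ and $R_\pi(\mu)\ge T^{\alpha_d}/C$.
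\end{itemize}
\end{theorem}

So $R^*$ has order $T^{\alpha_d}$ up to a factor $O(\sqrt{\log T})$. The same holds for the unnormalized minimax regret over any large enough cube of means. The algorithm is not told $d$.

\begin{theorem}[Possible depths]\label{thm:depth}
Fix $K\ge2$, and consider piecewise linear penalties $\phi$.
\begin{itemize}
\item[a.] The set of their depths is exactly $\{0,1,\ldots,K-1\}\cup\{\infty\}$.
\item[b.] If $\phi$ is continuous, then $d\ge1$. If $\phi$ is convex, then $d=\infty$.
\item[c.] If $\phi(p)=\sum_k\psi_k(p_k)$ with each $\psi_k$ piecewise linear, then $d\in\{0,1,\infty\}$.
\end{itemize}
\end{theorem}

With $K$ arms there are therefore exactly $K+1$ exponents. Those strictly between $1/2$ and $2/3$ require a penalty that couples the arms.

\vspace{0.1in}
\noindent\textbf{Gap-dependent Upper Bound}. The polynomial rates come from near ties. Away from ties, the logarithmic regret found by \citet{fang} extends to all penalties of positive depth.

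\begin{theorem}\label{thm:gap}
Let $d(\phi)\ge1$, and fix $\mu$ such that $\mu\cdot p-\phi(p)$ has a unique maximizer $p^*$. Then $R_{\hat\pi}(\mu)=O(\log T)$. If also $\supp(p^*)=[K]$, then $R_{\hat\pi}(\mu)=O(1)$.
\end{theorem}

\section{Comments on the Curvature Index Algorithm}

\noindent\textbf{When $\phi$ is not piecewise linear}. A continuum of rates appears. Take $\Phi(x)=T\sum_k(x_k/T)^q$ with $0<q<1$, so that $V(\mu)=T\max_k\mu_k-T$. Give $n\le T/K$ pulls to each arm other than a best one. By \eqref{e:fact2},
\[
\calC_\lambda(\mu)\le4Kw(\mu)T(n/T)^q+\lambda T/\sqrt n .
\]
Conversely, let $\mu=0$, and let the least pulled arm of $x$ have $n$ pulls. Then $r(0,x)\ge(1-2^{q-1})T(n/T)^q$, and the curvature at scale $1/\sqrt n$ equals $T/\sqrt n$. Balancing the two terms and using Theorems \ref{thm:upper} and \ref{thm:lower} gives the rate $T^{(1+q)/(1+2q)}$ up to logarithms.

\vspace{0.1in}
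\noindent\textbf{Connections to Statistical Literature}. The form of \eqref{e:C} is modeled on the modulus of continuity of \citet{donoho} and on the constrained decision-estimation coefficient of \citet{foster}. The latter also gives upper and lower bounds at two different radii. Those bounds concern regret that is summed over rounds, or a final decision that is not tied to the samples. In our problem the samples are the decision. The change of measure behind Theorem \ref{thm:lower} is standard. The main new steps are Lemma \ref{lem:box}, the stopping test, Lemma \ref{lem:radius} and the notion of depth.

\vspace{0.1in}
\noindent\textbf{Limitations}. We have not optimized the powers of $K$. For the penalty of \citet{fang}, their bounds have a better dependence on $K$. Their algorithm also needs no horizon and controls fairness at intermediate rounds, which ours does not. Our lower bounds may use means outside $[0,1]$, and we do not classify the rates when the means are known to lie in a prescribed small set. Finally, computing $V$ can be hard for a general $\Phi$.

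\vspace{0.1in}
\noindent\textbf{Highlight of the proof}. (1) For Lemma \ref{lem:radius}, we find one direction in which $V$ bends and which involves every arm. We then touch $V$ from below by an exponential function of that direction, a device familiar from the theory of viscosity solutions. Near the contact point all arms need many samples at once. (2) For Theorem \ref{thm:class}, we decompose $\mu$ along scales $\epsilon_1\gg\cdots\gg\epsilon_m$, which produces a chain. A cover lets the learner reach accuracy $\epsilon_{j+1}$ by pulls that cost $\epsilon_j$ each. Equating the costs $\epsilon_j/\epsilon_{j+1}^2$ with the final error $T\epsilon_m$ gives $T^{\alpha_m}$. These scales are the minimax grid of \citet{perchet} for $m+1$ batches.

\section{Examples}\label{sec:examples}

The table lists four penalties, with $A,A_k,\tau_k>0$ and $\sum_k\tau_k<1$. Rates are given up to a factor $O(\sqrt{\log T})$. The first penalty is that of \citet{fang}, and it is convex. We verify the other depths below.

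\begin{center}
\begin{tabular}{llcc}
\toprule
Penalty & $\phi(p)$ & Depth & Regret\\
\midrule
Proportional fines & $\sum_kA_k(\tau_k-p_k)_+$ & $\infty$ & $\sqrt T$\\
Fixed fines & $\sum_{k:\,p_k<\tau_k}A_k$ & $1$ & $T^{2/3}$\\
Set-up costs & $A\,|\supp(p)|$ & $0$ & $T$\\
$m$ tiers, $1\le m\le K-1$ & distance from $p$ to $Z_m$ & $m$ & $T^{\alpha_m}$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Fixed fines}. Choose $p^0$ that meets all quotas. Mixing any $p^1$ with $p^0$ creates no new fine, so $d\ge1$. Now take $h_1=(0,-A_2/\tau_2,-B,\ldots,-B)$ with $B>\max_kA_k/\tau_k$. Optimizing each coordinate separately gives $M_1=\{e_1,(1-\tau_2)e_1+\tau_2e_2\}$. With $h_2=e_1$ we get $M_2=\{e_1\}$. A cover would have to use both points of $M_1$, which violates \eqref{e:hull}. Hence $d=1$.

\vspace{0.1in}
\noindent\textbf{Set-up costs}. For $h_1=e_1$ we have $M_1=\{e_1\}$. Any positive weight on a point of full support raises $\phi$ from $A$ to $KA$. So \eqref{e:cover} fails for small $\theta_0$, and $d=0$.

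\vspace{0.1in}
\noindent\textbf{Exposure tiers}. Let $Z_m$ be the set of $p\in\calS$ whose coordinates take at most $m$ distinct positive values. It is a finite union of polytopes. Let $\phi\ge0$ be any continuous piecewise linear function with zero set $Z_m$, such as the distance to $Z_m$.

Since $Z_m$ contains every $e_k$, the chains are exactly the sequences $M_j=\{p\in Z_m:\supp(p)\subseteq U_j\}$, $j\ge1$, with nonempty sets of arms $U_1\supseteq U_2\supseteq\cdots$. If the length is at most $m$, let $p^j$ be uniform on $U_j$. A mixture of these points has at most $m$ positive values, so \eqref{e:hull} holds.

Next take $U_j=[K-j+1]$ for $1\le j\le m+1$, and suppose that this chain has a cover. Mix $p^1,\ldots,p^{m+1}$ with weights proportional to $\varepsilon^{m+1-j}$, where $\varepsilon\downarrow0$. For $j\le m$, coordinate $K-j+1$ has exact order $\varepsilon^{m+1-j}$. Some other coordinate has order one. The mixture thus has at least $m+1$ positive values, contrary to \eqref{e:hull}. Hence $d=m$.

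For example, with three arms the penalty $\min\{p_1,p_2,p_3,|p_1-p_2|,|p_1-p_3|,|p_2-p_3|\}$ has the rate $T^{4/7}$.

\section{Conclusion}

We have characterized the minimax regret of a stochastic bandit under an arbitrary penalty on its pull counts, and have given one algorithm for all penalties. For piecewise linear penalties, the rate is decided by how many levels of exploration can be mixed without extra charge. The sharp dependence on $K$ and the necessity of the logarithmic factors remain open.

\appendix
\section*{Overview of Appendix}

Sections \ref{app:upper}, \ref{app:lower} and \ref{app:minimax} treat general penalties. Sections \ref{app:class} and \ref{app:depth} treat piecewise linear ones.

We use the following notation. For each $\mu$, fix an optimal allocation $x^\mu$ and put $f_\mu(y)=r(\mu+y,x^\mu)$. The function $f_\mu$ is convex and nonnegative, and $f_\mu(0)=0$. It differs by an affine function from $V(\mu+\cdot)$, and also from $r(\mu+\cdot,x)$ for any $x$. All these functions therefore have the same second differences.

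\section{Proof of the Upper Bound}\label{app:upper}

\textbf{Proof of Lemma \ref{lem:box}}. Let $f=f_\nu$ and $u=\mu-\nu$. Since $f\ge0$ and $f(0)=0$, we have $f(\pm4K\epsilon_je_j)\le I$ for all $j$. Each of $\pm u$ is a convex combination of $0$ and these $2K$ points, with total weight at most $1/4$ on the latter. For $2u$ the weight is at most $1/2$. Hence
\[
f(\pm u)\le I/4,\qquad f(2u)\le I/2 .
\]
Let $z=4K\epsilon_ke_k$, so that $f(z)+f(-z)=I$. By convexity, $2f(\pm z)\le f(u\pm2z)+f(-u)$. Adding the two inequalities gives
\[
2I\le\kappa_k(\mu,8K\epsilon_k)+2f(u)+2f(-u)\le\kappa_k(\mu,8K\epsilon_k)+I,
\]
which is part a. Part b follows from $r\ge0$ and
\begin{align*}
r(\mu,x)+r(\nu-u,x)-2r(\nu,x)&=f(u)+f(-u)\le I/2,\\
r(\nu,x)+r(\mu+u,x)-2r(\mu,x)&=f(2u)-2f(u)\le I/2 .\tag*{$\square$}
\end{align*}

\noindent\textbf{Proof of Theorem \ref{thm:upper}}. Let $E$ be the event that, for all $k$ and all $n\le T$, the average of the first $n$ rewards of arm $k$ is within $\beta/\sqrt n$ of $\mu_k$. Then
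\[
\mathbb P(E^c)\le2KTe^{-\beta^2/2}=2KT/(T+D)^4\le1/(T+D).
\]
Since $r(\mu,x)\le(T+D)w(\mu)$ for all $x$, the event $E^c$ contributes at most $w(\mu)$ to the regret.

We now work on $E$. Let $R=\calC_{\lambda_0}(\mu)$, attained at $x^*$, and let $t_1$ be the value of $t$ at which the test fails. Lemma \ref{lem:box}b, applied at the round $s$ that defines $\bar I(t)$, gives
\begin{equation}\label{e:transfer}
r(\mu,x)\le2r(\bar\mu(t),x)+\bar I(t)/2,\qquad r(\bar\mu(t),x)\le2r(\mu,x)+\bar I(t)/2
\end{equation}
for all $x$ and all $K\le t\le t_1$. Minimizing over $x\ge n$ gives the same inequalities for $G(\cdot,n)$.

\emph{Step 1.} Suppose that $N(t)\le x^*$ and $\bar I(t)>2R$, and write $k=k_t$. By Lemma \ref{lem:box}a and \eqref{e:fact1},
\[
\kappa_k\bigl(\mu,\lambda_0/\sqrt{N_k(t)}\bigr)\ge I(t)>2R\ge\kappa_k\bigl(\mu,\lambda_0/\sqrt{x_k^*}\bigr).
\]
By monotonicity $N_k(t)<x_k^*$, so $N(t)+e_k\le x^*$. It follows that
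\[
G(\bar\mu(t),N(t)+e_k)\le r(\bar\mu(t),x^*)\le2R+\bar I(t)/2\le2\bar I(t).
\]
Thus the test passes, and $N(t+1)\le x^*$. Initially $N(K)=\one\le x^*$. By induction, there is a first $t_0\le t_1$ with $\bar I(t_0)\le2R$, and $N(t_0)\le x^*$. As $\bar I$ is nonincreasing, $\bar I(t)\le2R$ for $t_0\le t\le t_1$.

\emph{Step 2.} We claim that $G(\mu,N(t_1))\le9R$. If $t_1=t_0$, this follows from $N(t_0)\le x^*$. Otherwise the test passed at $t=t_1-1\ge t_0$. Then $G(\bar\mu(t),N(t_1))\le4R$, and \eqref{e:transfer} gives the claim.

\emph{Step 3.} Applying \eqref{e:transfer} twice at $t_1$, we find that the final allocation $x$ satisfies
\[
r(\mu,x)\le2G(\bar\mu(t_1),N(t_1))+R\le2(18R+R)+R=39R.\tag*{$\square$}
\]

\section{Proof of the Lower Bound}\label{app:lower}

\textbf{Proof of Theorem \ref{thm:lower}}. Write $N=N(T)$. We generate in advance the reward sequence of each arm and the internal randomness of $\pi$.

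\emph{Part a.} Let $q_k$ be the least integer with $\mathbb P_\mu(N_k\le q_k)\ge1/(2K)$. By assumption $q_k\ge1$. Let $\bar R$ be the maximum of $R_\pi$ over $\mu$ and the $2K$ points $\mu\pm e_k/\sqrt{q_k}$. A union bound gives $\mathbb P_\mu(N\ge q)>1/2$. Markov's inequality gives $\mathbb P_\mu(r(\mu,N)>2\bar R)\le1/2$. So some allocation $x\ge q$ has $r(\mu,x)\le2\bar R$.

Fix $k$, and let $F=\{N_k\le q_k\}$ and $\mu^\pm=\mu\pm e_k/\sqrt{q_k}$. The event $F$, and the value of $N$ on $F$, are determined by the first $q_k$ rewards $X_1,\ldots,X_{q_k}$ of arm $k$, the rewards of the other arms and the internal randomness. For these variables, the likelihood ratio of $\mu^\pm$ to $\mu$ is $e^{\pm Z-1/2}$, where $Z=q_k^{-1/2}\sum_{n\le q_k}(X_n-\mu_k)$ is standard normal under $\mu$. By \eqref{e:identity},
\[
2\bar R\ge R_\pi(\mu^+)+R_\pi(\mu^-)\ge\kappa_k(\mu,1/\sqrt{q_k})\,e^{-1/2}\,\mathbb E_\mu\bigl[e^{-|Z|};F\bigr].
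\]
By Cauchy--Schwarz and $\mathbb E_\mu e^{|Z|}\le2e^{1/2}$, the last expectation is at least $\mathbb P_\mu(F)^2/(2e^{1/2})\ge1/(8K^2e^{1/2})$. Hence
\[
\kappa_k(\mu,1/\sqrt{x_k})\le\kappa_k(\mu,1/\sqrt{q_k})\le16eK^2\bar R .
\]
Now \eqref{e:fact2} gives $\calC_1(\mu)\le(4+16eK^2)\bar R\le45K^2\bar R$.

\emph{Part b.} Let $b=2(w(\mu)+D/T)$. The probability of $\{N_k=0\}$ does not depend on $\mu_k$, so it is the same under $\nu=\mu+be_k$. If $x_k=0$, a comparison with the allocation $Te_k$ gives $r(\nu,x)\ge T(b-w(\mu))-D=Tb/2$. Thus $R_\pi(\nu)\ge Tb/(4K)$. Finally, $w(\nu)\le w(\mu)+b\le3b/2$. \hfill$\square$

\section{Proof of the Minimax Bounds}\label{app:minimax}

\textbf{Proof of Lemma \ref{lem:radius}}. For $b>0$ and $x\ge\one$ we have $r(be_1,x)\ge b-D$. Letting $b\to\infty$ shows that $\rho_1\ge1$. Also $\rho_1<\infty$, because $r(\nu,x)\le(T+D)w(\nu)$. Fix $\mu$, let $f=f_\mu$, and put
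\[
h=\frac1{4K^2\lambda},\qquad a=\frac{500\rho_1w(\mu)}{h^4},\qquad\eta=\frac{ah^2}8,\qquad\delta=\frac{h^2}{24}.
\]
For each $k$, choose $\epsilon_k>0$ with $\kappa_k(\mu,\epsilon_k)=40a$.

\emph{Step 1: a direction that involves every arm.} We claim that some $s\in\R^K$ satisfies
\begin{equation}\label{e:dir}
f(y)\ge20a(s\cdot y-1)\ \text{ for all }y,\qquad|s_k|\ge\frac1{4K^2\epsilon_k}\ \text{ for all }k.
\end{equation}
For each $k$, one of the two points $\pm\epsilon_ke_k$, say $y^k$, has $f(y^k)\ge20a$. Let $g^k$ be a subgradient of $f$ at $y^k$. Since $f(0)=0$, we have $b_k:=g^k\cdot y^k\ge f(y^k)\ge20a$. Put $s^k=g^k/b_k$. Then $|s^k_k|=1/\epsilon_k$ and $f(y)\ge b_k(s^k\cdot y-1)$. As $f\ge0$, this implies $f(y)\ge20a(s^k\cdot y-1)$.

Let $\xi_1,\ldots,\xi_K$ be independent and uniform on $[0,1/K]$, and put $s=\sum_k\xi_ks^k$. Since $\sum_k\xi_k\le1$, the first part of \eqref{e:dir} always holds. Given the other $\xi_j$, the number $\epsilon_ks_k$ is uniform on an interval of length $1/K$. So the second part fails for a given $k$ with probability at most $1/(2K)$. A union bound proves the claim.

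\emph{Step 2: a contact point.} Let $z$ minimize $f(y)+\eta\|y\|-ae^{s\cdot y}$ over the half-space $s\cdot y\le3$. The minimum is attained, because the function is continuous and coercive there. Put $t=s\cdot z$. A comparison with $y=0$ gives
\[
f(z)+\eta\|z\|\le a(e^t-1)<20a .
\]
Hence $t\ge0$, and $t<2$ by \eqref{e:dir}. The same inequality now gives $f(z)\le7a$ and $\|z\|\le56/h^2$.

Let $z'=(1-\delta)z$ and $\nu=\mu+z'$. Then $w(\nu)\le w(\mu)+2\|z\|\le113w(\mu)/h^2$, so
\begin{equation}\label{e:Cnu}
\calC_1(\nu)\le\rho_1w(\nu)<ah^2/4 .
\end{equation}
Let $x\ge\one$ attain $\calC_1(\nu)$. We will apply \eqref{e:fact2} to this allocation at $\mu$.

\emph{Step 3: $x$ has enough samples.} We show that $\lambda/\sqrt{x_k}\le\epsilon_k$ for all $k$. This is clear if $\epsilon_k\ge\lambda$. Otherwise put $\ell=h/|s_k|\le\epsilon_k/\lambda<1$. The points $z'\pm\ell e_k$ have norm at most $\|z\|+1$. Their inner products with $s$ are $(1-\delta)t\pm h$ in some order, so they lie in the half-space. By the minimality of $z$,
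\[
f(z'+\ell e_k)+f(z'-\ell e_k)\ge2f(z)-2\eta+2ae^t\bigl(e^{-\delta t}\cosh h-1\bigr).
\]
Here $e^t\ge1$ and $e^{-\delta t}\cosh h-1\ge(1-2\delta)(1+h^2/2)-1\ge3h^2/8$. Also $f(z')\le f(z)$ by convexity. Therefore $\kappa_k(\nu,\ell)\ge ah^2/2$. On the other hand, \eqref{e:fact1} and \eqref{e:Cnu} give $\kappa_k(\nu,1/\sqrt{x_k})<ah^2/2$. Thus $1/\sqrt{x_k}<\ell\le\epsilon_k/\lambda$.

\emph{Step 4: $x$ is good at $\mu$.} The function $A(y)=r(\mu+y,x)-f(y)$ is affine. We have $A(z')\le r(\nu,x)\le a$ and $A(z)\ge-f(z)\ge-7a$. Hence
\[
r(\mu,x)=A(0)=\frac{A(z')-(1-\delta)A(z)}{\delta}\le\frac{8a}\delta .
\]
By \eqref{e:fact2} and Step 3, $\calC_\lambda(\mu)\le16a/\delta+40a\le Ch^{-6}\rho_1w(\mu)$. \hfill$\square$

\vspace{0.15in}
\noindent\textbf{Proof of Theorem \ref{thm:minimax}}. In Theorem \ref{thm:lower}a we have $w(\nu)\le2w(\mu)$. So for every $\pi$ and $\mu$,
\[
\sup_\nu\frac{R_\pi(\nu)}{w(\nu)}\ge\min\Bigl\{\frac{\calC_1(\mu)}{90K^2w(\mu)},\ \frac T{6K}\Bigr\}.
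\]
Taking the supremum over $\mu$ gives the lower bound. By Theorem \ref{thm:upper} and Lemma \ref{lem:radius},
\[
R_{\hat\pi}(\mu)/w(\mu)\le39\rho_{\lambda_0}+1\le CK^{18}\log^3(T+D)\,\rho_1 .
\]
Finally, a fixed allocation that minimizes $\Phi$ has regret at most $Tw(\mu)$. \hfill$\square$

\section{Proof of the Classification}\label{app:class}

In this section constants depend only on $\phi$, unless stated otherwise. Since $\phi$ is bounded, $D\le CT$ and $\lambda_0^2\le C\log T$.

\subsection{Preliminaries}

Let $v(\mu)=\max_{p\in\calS}\{\mu\cdot p-\phi(p)\}$, and define $\bar\kappa_k$ from $v$ as $\kappa_k$ was defined from $V$. Put
\[
g(\mu,p)=v(\mu)-\mu\cdot p+\phi(p),\qquad g_i(\mu,p)=v(\mu)-\mu\cdot p+\phi_i(p).
\]
On $P_i$ we have $g_i\ge g\ge0$. Let $W_0^i$ be the vertex set of $P_i$, and let $W=\bigcup_iW_0^i$. Every $p\in\calS$ lies in a piece with $\phi_i(p)=\phi(p)$. So there are convex weights $\theta_u$ such that, for all $\mu$,
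\begin{equation}\label{e:decomp}
p=\sum_{u\in W_0^i}\theta_uu,\qquad g(\mu,p)=\sum_{u\in W_0^i}\theta_ug_i(\mu,u).
\end{equation}
In particular, $v(\mu)=\max_{u\in W}\{\mu\cdot u-\phi(u)\}$.

Given a chain, let $W_j^i=\{u\in W_0^i\cap M_j:\phi_i(u)=\phi(u)\}$ for $j\ge1$. Thus $W_1^i$ consists of the vertices of $P_i$ with $g_i(h_1,u)=0$. By \eqref{e:decomp} with $\mu=h_1$, and then by induction on $j$,
\begin{equation}\label{e:faces}
M_j=\bigcup_i\conv W_j^i,\qquad\phi=\phi_i\ \text{ on }\conv W_1^i .
\end{equation}

\noindent\textit{Observation 1.} Every $p$ has a rounding $x$. The entries of $x-Tp$ sum to zero, so $|\mu\cdot(x-Tp)|\le Kw(\mu)$. It follows that $|V(\mu)-Tv(\mu)|\le Kw(\mu)$, and hence:
\begin{itemize}
\item[(i)] every rounding $x$ of $p$ has $r(\mu,x)\le Tg(\mu,p)+Cw(\mu)$;
\item[(ii)] every $x\in\calX$ is a rounding of some $p$ with $Tg(\mu,p)\le r(\mu,x)+Cw(\mu)$;
\item[(iii)] $|\kappa_k(\mu,\epsilon)-T\bar\kappa_k(\mu,\epsilon)|\le Cw(\mu)$ for $\epsilon\le1$.
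\end{itemize}

\noindent\textit{Observation 2.} Define the \emph{type} of a chain of length $m\ge1$ as the collection of distinct sets among $M_1,\ldots,M_{m-1}$, together with $M_m$. By \eqref{e:faces} there are finitely many types. A cover of one chain yields a cover of any chain of the same type, by dropping or repeating points. So all covers can be drawn from one finite set of points, with one constant $L$. Let $\gamma>0$ be the least positive coordinate of these points.

\vspace{0.1in}
\noindent\textit{Observation 3.} Fix a chain of length $m\ge1$ and its vectors $h_j$. Let $\mu=\sum_{j=0}^{m-1}\epsilon_jh_{j+1}$, where $\epsilon_0=1$ and the ratios $\epsilon_{j+1}/\epsilon_j>0$ are small enough. Then $M_m$ is the set of maximizers of $\mu\cdot p-\phi(p)$. Moreover, with constants depending on the $h_j$,
\begin{equation}\label{e:gaps}
c\,\epsilon_j\le g_i(\mu,u)\le C\epsilon_j\qquad\text{for }u\in W_j^i\setminus W_{j+1}^i,\ 0\le j<m .
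\end{equation}
To see this, fix $p^*\in M_m$ and expand $\mu\cdot(p^*-u)-\phi(p^*)+\phi_i(u)$ in the $\epsilon_j$, counting the constant with $\epsilon_0$. For $u\in W_m^i$ all coefficients vanish. For $u\in W_j^i\setminus W_{j+1}^i$ the first nonzero coefficient is that of $\epsilon_j$, and it is positive. Now use \eqref{e:decomp} and \eqref{e:faces}.

\begin{lemma}\label{lem:hoffman}
Let $\mathcal F$ be a finite family of affine functions on $\R^K$. There are $H,\epsilon_*>0$ with the following property. For every $y\in\R^K$ and $0<\epsilon\le\epsilon_*$, there is $h$ with $\|h-y\|\le H\epsilon$ such that $f(h)\le0$ for all $f\in\mathcal F$ with $f(y)\le\epsilon$.
\end{lemma}
\begin{proof}
For a nonempty subfamily $\mathcal G$, let $P=\{h:f(h)\le0\text{ for all }f\in\mathcal G\}$. If $P\ne\emptyset$, the theorem of \citet{hoffman} gives a constant $H_{\mathcal G}$ such that every $y$ is within distance $H_{\mathcal G}\max_{f\in\mathcal G}f(y)_+$ of $P$. If $P=\emptyset$, then $\inf_y\max_{f\in\mathcal G}f(y)>0$, because a bounded feasible linear program attains its value. Take $\epsilon_*$ below all these infima and $H$ above all the $H_{\mathcal G}$. Now use $\mathcal G=\{f:f(y)\le\epsilon\}$, and take $h=y$ if this family is empty.
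\end{proof}

Finally, for $S\ge1$ and an integer $m\ge0$, we use the scales
\begin{equation}\label{e:scales}
Q=S^{\alpha_m},\qquad\epsilon_j=Q^{2^{-j}-1}\quad(0\le j\le m).
\end{equation}
They are nonincreasing, and satisfy $\epsilon_0=1$, $\epsilon_j/\epsilon_{j+1}^2=Q$, $S\epsilon_m=Q$ and $\epsilon_m^{-2}\le S$.

\subsection{Proof of Theorem \ref{thm:class}a}

For $d=0$ the claim follows from $r(\mu,x)\le(T+D)w(\mu)$. Otherwise fix $\mu$ and a finite $m$ with $1\le m\le d$. No constant below depends on $\mu$ or $m$. Use \eqref{e:scales} with $S=\gamma T/(2K\lambda_0^2)$. Let $\mathcal F$ consist of the functions
\[
y\mapsto y\cdot(u'-u)-\phi(u')+\phi(u)\quad\text{and}\quad y\mapsto y\cdot(u'-u),\qquad u,u'\in W .
\]
For large $T$ we have $S\ge1$ and $\epsilon_1\le S^{-1/4}\le\epsilon_*$.

\emph{Step 1: a chain adapted to $\mu$.} Put $y_1=\mu$. For $j=1,\ldots,m$, obtain $h_j$ from $(y_j,\epsilon_j)$ by Lemma \ref{lem:hoffman}, and put $y_{j+1}=y_j-h_j$. Then $\|y_{j+1}\|\le H\epsilon_j$. Consider the chain defined by $h_1,\ldots,h_m$. The functions $h_1\cdot p-\phi(p),\ h_2\cdot p,\ldots,h_j\cdot p$ are constant on $M_j$. Hence
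\begin{equation}\label{e:residual}
g(\mu,p)-g(\mu,p')=y_{j+1}\cdot(p'-p)\qquad\text{for }p,p'\in M_j,\ j\ge1 .
\end{equation}
We claim that, for $1\le j\le m$,
\begin{equation}\label{e:contain}
u\in W\ \text{ and }\ g(\mu,u)\le\epsilon_j\quad\Longrightarrow\quad u\in M_j .
\end{equation}
Let $j=1$. For each $u'\in W$, the first function in the definition of $\mathcal F$ takes the value $g(\mu,u)-g(\mu,u')\le\epsilon_1$ at $\mu$. It is therefore nonpositive at $h_1$, and so $u\in M_1$. Let $j\ge2$. By induction $u\in M_{j-1}$. For each $u'\in W\cap M_{j-1}$, equation \eqref{e:residual} gives $y_j\cdot(u'-u)\le\epsilon_j$, and so $h_j\cdot(u'-u)\le0$. By \eqref{e:faces}, $u\in M_j$.

By \eqref{e:contain}, each $M_j$ contains a point that is optimal for $\mu$. So \eqref{e:residual} gives $g(\mu,p)\le2H\epsilon_j$ on $M_j$ for $j\ge1$. On $M_0$ we have $g(\mu,p)\le Cw(\mu)$.

\emph{Step 2: an allocation.} Since $m\le d$, the chain has a cover $p^0,\ldots,p^m$ as in Observation 2. For each arm $k$, let $j(k)$ be the largest $j<m$ with $k\in\supp(M_j)$. The set $J=\{j(k):k\in[K]\}$ has at most $K$ elements. Put
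\[
\theta_j=\frac1{KS\epsilon_{j+1}^2}\le\frac1K\quad(j\in J),\qquad
p=\sum_{j\in J}\theta_jp^j+\Bigl(1-\sum_{j\in J}\theta_j\Bigr)p^m .
\]
Note that $\theta_j\epsilon_j=\epsilon_m/K$. By \eqref{e:cover} and Step 1, $g(\mu,p)\le Cw(\mu)\epsilon_m$.

Let $x$ be a rounding of $p$. Since $T\epsilon_m\ge1$, Observation 1 gives $r(\mu,x)\le Cw(\mu)T\epsilon_m$. Moreover,
\[
x_k\ge T\gamma\theta_{j(k)}-1=2\lambda_0^2\epsilon_{j(k)+1}^{-2}-1\ge\lambda_0^2\epsilon_{j(k)+1}^{-2}.
\]
Thus $x\ge\one$ and $\lambda_0/\sqrt{x_k}\le\epsilon_{j(k)+1}$.

\emph{Step 3: the curvature.} Fix $k$ and let $j=j(k)+1$. We always have $v(\mu-\epsilon_je_k)\le v(\mu)$ and $v(\mu+\epsilon_je_k)\le v(\mu)+\epsilon_j$. If $j=m$, this gives $\bar\kappa_k(\mu,\epsilon_j)\le\epsilon_m$. If $j<m$, then $k\notin\supp(M_j)$. By \eqref{e:contain}, every $u\in W$ with $u_k>0$ has $g(\mu,u)>\epsilon_j$. So $v(\mu+\epsilon_je_k)\le v(\mu)$, and $\bar\kappa_k(\mu,\epsilon_j)=0$.

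By \eqref{e:fact2} and Observation 1, we conclude that
\[
\calC_{\lambda_0}(\mu)\le Cw(\mu)T\epsilon_m=Cw(\mu)TS^{\alpha_m-1}\le Cw(\mu)T^{\alpha_m}(\log T)^{1-\alpha_m}.
\]
Take $m=d$ if $d$ is finite, and let $m\to\infty$ otherwise. Theorem \ref{thm:upper} completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:class}b}

By Theorem \ref{thm:lower} and $D\le CT$, it suffices to find, for each large $T$, a vector $\mu$ with $\|\mu\|\le C$ and $\calC_1(\mu)\ge cT^{\alpha_d}$.

\emph{Infinite depth.} The convex piecewise linear function $t\mapsto v(te_1)$ has slope $0$ near $-\infty$ and slope $1$ near $+\infty$. So it has a kink at some $t_0$. At $\mu=t_0e_1$ we have $\bar\kappa_1(\mu,\epsilon)\ge c\epsilon$. Every allocation has $x_1\le T$, so \eqref{e:fact1} gives $2\calC_1(\mu)\ge\kappa_1(\mu,T^{-1/2})\ge c\sqrt T-C$.

\emph{Finite depth.} Fix an uncovered chain of length $d+1$. Use the scales \eqref{e:scales} with $S=T$ and $m=d$, and put $\mu=\sum_{j=0}^d\epsilon_jh_{j+1}$. The ratios $\epsilon_{j+1}/\epsilon_j$ tend to zero as $T\to\infty$, so Observation 3 applies. Suppose that $\calC_1(\mu)\le\delta Q$. We derive a contradiction when the constant $\delta$ is small and $T$ is large. The constants $c,C$ below do not depend on $\delta$.

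Let $x\ge\one$ attain $\calC_1(\mu)$. By \eqref{e:fact1}, Observation 1 and \eqref{e:decomp}, $x$ is a rounding of a point $p=\sum_{u\in W_0^i}\theta_uu$ of some piece $P_i$, with
\begin{equation}\label{e:budget}
T\sum_u\theta_ug_i(\mu,u)\le2\delta Q .
\end{equation}
If $W_{d+1}^i$ were empty, the left side would be at least $cT\epsilon_d=cQ$ by \eqref{e:gaps}. So there is a vertex $u^*\in W_{d+1}^i$, and it is optimal for $\mu$.

Let $p^j$ be the barycenter of $W_j^i$, for $0\le j\le d+1$. We have $\phi\le\phi_i$ on $P_i$, with equality at $p^1,\ldots,p^{d+1}$ by \eqref{e:faces}. So these points satisfy the inequality in \eqref{e:cover}, with $L=\phi_i(p^0)-\phi(p^0)$. As the chain is not covered, the support condition must fail. That is, for some $j\le d$ there is an arm
\[
k\in\supp(M_j)\setminus\supp(W_j^i).
\]
Since $x_k\ge1$, we have $p_k>0$, so $k\in\supp(W_0^i)$ and $j\ge1$. For $d=0$ this is already a contradiction.

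Every vertex $u$ of $P_i$ with $u_k>0$ lies outside $W_j^i$, and so has $g_i(\mu,u)\ge c\epsilon_{j-1}$. By \eqref{e:budget},
\[
x_k\le Tp_k+1\le C\delta Q/\epsilon_{j-1}+1=C\delta\epsilon_j^{-2}+1 .
\]
Since $\epsilon_j\to0$, the number $t=1/\sqrt{x_k}$ satisfies $t\ge c\epsilon_j/\sqrt\delta$ for large $T$.

We have $u_k^*=0$, so $v(\mu-te_k)\ge v(\mu)$. By \eqref{e:faces}, some vertex $u$ in some $W_j^{i'}$ has $u_k>0$. It satisfies $g(\mu,u)\le C\epsilon_j$ by Observation 3. Hence $v(\mu+te_k)\ge v(\mu)+tu_k-C\epsilon_j$. For small $\delta$ we obtain $\bar\kappa_k(\mu,t)\ge\epsilon_j\ge\epsilon_d$. By \eqref{e:fact1} and Observation 1,
\[
2\delta Q\ge\kappa_k(\mu,t)\ge T\epsilon_d-C=Q-C,
\]
which is the desired contradiction. Thus $\calC_1(\mu)>\delta T^{\alpha_d}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:gap}}

Here constants may depend on $\mu$. We have $p^*\in W$, and $g(\mu,u)>0$ for all other $u\in W$. So $v$ is affine near $\mu$, and there is $\epsilon\in(0,1]$ with $\bar\kappa_k(\mu,\epsilon)=0$ for all $k$. The chain $\calS\supseteq\{p^*\}$ has a cover $p^0,p^*$. Let $x$ be a rounding of $(1-\theta)p^*+\theta p^0$, where $\theta=C\lambda_0^2/T$ and $C$ is large enough that $x_k\ge\lambda_0^2/\epsilon^2$ for all $k$. By \eqref{e:cover}, Observation 1 and \eqref{e:fact2}, $\calC_{\lambda_0}(\mu)=O(T\theta+1)=O(\log T)$. If $p^*$ has full support, then $\theta=0$ works for large $T$. Theorem \ref{thm:upper} gives both claims. \hfill$\square$

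\section{Proof of the List of Depths (Theorem \ref{thm:depth})}\label{app:depth}

\textbf{Part b}. For a chain of length one, \eqref{e:hull} is trivial. So a continuous $\phi$ has $d\ge1$. If $\phi$ is convex, each $M_j$ is convex, and so contains a point with support $\supp(M_j)$. Jensen's inequality then gives \eqref{e:cover}.

\vspace{0.1in}
\noindent\textbf{Part a}. Section \ref{sec:examples} realizes all the listed depths. It remains to show that $d\ge K$ implies $d=\infty$. Take any chain, and delete each $h_{j+1}$, $j\ge1$, for which $M_{j+1}=M_j$. This leaves a chain with $M_1\supsetneq\cdots\supsetneq M_n$. In it, $h_{j+1}\cdot p$ is constant on $M_{j+1}$ but not on $M_j$. So the dimension of the affine hull drops at each step. Thus $n\le K$, and $M_n$ is a single point if $n=K$.

Append zero vectors to reach length $K$, and take a cover. Then $\supp(p^j)=\supp(M_j)$ for all $j\le n$, including $j=n$. Repeating these points covers the original chain.

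\vspace{0.1in}
\noindent\textbf{Part c}. Assume $d\ge2$, and take a chain of length $m\ge1$. We show that it is covered. Truncating a covered chain leaves it covered. So, after appending one generic vector, we may assume that $M_m=\{p\}$. Let $Z=\{k:p_k=0\}$. If $Z$ is empty, the points $p^j=p$ form a cover. Assume that $Z\ne\emptyset$.

For $1\le j\le m$ and small $\varepsilon>0$, put $\mu^j=\sum_{n=1}^j\varepsilon^{n-1}h_n$. By Observation 3, $M_j$ is the set of maximizers for $\mu^j$. Also, $p$ is a vertex of the polytope $\conv M_j$. Hence $\calS\supseteq M_j\supseteq\{p\}$ is a chain of length two, and it is covered. This provides
\begin{itemize}
\item[(i)] a point $q^0$ of full support with $\phi(p+\theta(q^0-p))\le\phi(p)+C\theta$ for $0\le\theta\le1$;
\item[(ii)] for each $j\ge1$, a point $q^j$ with support $\supp(M_j)$ such that the segment $[p,q^j]$ lies in $M_j$.
\end{itemize}

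For $p_k<1$, let $a_k\in(-\infty,+\infty]$ be the right derivative of $\psi_k$ at $p_k$. For $p_l>0$, let $b_l\in[-\infty,+\infty)$ be the left derivative of $\psi_l$ at $p_l$. An infinite value signals a jump. When a derivative is finite, the function is affine on a short closed interval on that side. For $k\ne l$ and $p_l>0$, the derivative of $g(\mu^j,\cdot)$ at $p$ in the direction $e_k-e_l$ is
\[
\Gamma_{kl}^j=(a_k-\mu_k^j)-(b_l-\mu_l^j).
\]
It is nonnegative, because $p$ is optimal for $\mu^j$. The derivative in any feasible direction $z\ne0$ is
\begin{equation}\label{e:deriv}
\Bigl(\sum_k(z_k)_+\Bigr)^{-1}\sum_{k,l:\ z_k>0>z_l}z_k|z_l|\,\Gamma_{kl}^j .
\end{equation}

By (i), the expression \eqref{e:deriv} is finite for $z=q^0-p$. So $a_k$ is finite for all $k\in Z$, and some $b_l$ is finite. Among the $l\notin Z$, let $l^*$ maximize the vector $(b_l-h_{1,l},-h_{2,l},\ldots,-h_{m,l})$ lexicographically. Then $b_{l^*}$ is finite. For small $\varepsilon$, this one arm maximizes $b_l-\mu_l^j$ for every $j$.

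By (ii), the expression \eqref{e:deriv} vanishes for $z=q^j-p$ whenever $q^j\ne p$. So each $k\in Z\cap\supp(M_j)$ has $\Gamma_{kl}^j=0$ for some $l$. By the choice of $l^*$, it follows that $\Gamma_{kl^*}^j=0$.

For small $t>0$, the function $\phi$ is affine on the simplex with vertices $p$ and $u^k=p+t(e_k-e_{l^*})$, $k\in Z$. By the previous paragraph, the face spanned by $p$ and $\{u^k:k\in Z\cap\supp(M_j)\}$ lies in $M_j$. This also holds trivially for $j=0$. Let $p^j$ be the barycenter of that face. Then $\supp(p^j)=\supp(M_j)$, and \eqref{e:cover} holds with $L=0$. Thus every chain is covered, and $d=\infty$. \hfill$\square$

\end{document}
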